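# Quantile Independence with Several Unobservables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which forms of treatment selection does quantile independence permit when treatment responds to more than one unobservable? For a scalar unobservable, Masten and Poirier (2018) proved that it is equivalent to an average value constraint on the latent propensity score, and hence excludes monotonic selection. We extend both conclusions to a vector of unobservables with an unknown copula. If agents strictly favor treatments with higher outcomes, quantile independence of all potential outcomes is equivalent to the average value constraint together with rank invariance at the restricted quantiles. For an arbitrary pattern of monotonicity, under full support, we determine exactly the directions in which selection can occur when one quantile of each unobservable is restricted. The medians exclude the most directions, and further quantiles bounded away from 0 and 1 exclude no others. With $J$ treatments, such restrictions can eliminate monotonic selection on $2(J-1)$ unobservables, but never on more. For a binary treatment we settle every collection of quantile restrictions.

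## 1 Introduction

An exogeneity assumption weaker than independence can be judged by the selection on unobservables it admits. Masten and Poirier (2018) do this for quantile independence of a scalar $U$ from a binary treatment $X$. Their main theorem says that the assumption holds exactly when $\mathbb P(X=1\mid U=u)$ has the same average on every interval cut out by the restricted quantiles. A monotonic latent propensity score must then be constant.

Most selection models, however, have several unobservables. A worker in the Roy model compares two potential outcomes, and a quantile treatment effect involves both. The scalar theorem applies to each outcome separately, but each scalar propensity score averages the worker's rule over the other outcome. Depending on the copula, a monotonic rule can produce non-monotonic averages. The scalar theorem therefore does not say whether quantile independence is compatible with monotonic behavior. We answer this question without specifying the copula.

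In section 2 the unobservables are potential outcomes, and a higher outcome draws agents toward the corresponding treatment. Theorem 1 shows that quantile independence is then equivalent to one average value constraint plus a constraint on the agents whose ranks cross a restricted quantile. Under strict monotonicity there can be no such agents. The theorem of Masten and Poirier is the special case in which the ranks coincide.

In section 3 we allow any finite numbers of treatments and unobservables, and any pattern of monotonicity. Theorem 2, our main result, computes the subspace of directions in which the treatment probabilities can vary. It also gives an answer to Manski's (1988) question of why one quantile should be singled out: the medians exclude every direction that any compact set of quantiles excludes. Theorem 3 completes the binary case. With two unobservables, monotonic selection is excluded if and only if two restricted quantile levels match. With three, it survives even if each unobservable is fully independent of treatment.

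Section 4 applies these results to the Roy model and to instrumental variable quantile regression.

### Related Literature

The closest work is Masten and Poirier (2018) and its successor, Masten and Poirier (2022). Both characterize quantile independence for one unobservable at a time, and we take the notion of $\mathcal T$-independence from them. Breunig (2026) gives conditions under which a different relaxation, based on mutual information, reduces to unconfoundedness. His argument uses covariate variation rather than monotonicity.

Rank similarity is well known to limit selection on anticipated changes in rank (Chernozhukov and Hansen 2005; Chernozhukov, Hansen, and Wüthrich 2017), and Yu (2016) studies the bias when it fails. We show that, under strictly monotonic selection, the moment condition at a single quantile forces rank invariance at that quantile.

Gradwohl, Reingold, Yadin, and Yehudayoff (2008) construct a monotonic Boolean function that is independent of each input, using at least seven inputs and a distribution with small support. The gap between two and three dimensions is familiar from work on sets determined by their marginals (Lorentz 1949; Fishburn, Lagarias, Reeds, and Shepp 1990). Monotone sets in the plane are level sets of additive functions, while those in higher dimensions need not be. This idea underlies our three-variable example.

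Our proofs borrow three devices. Summing choice probabilities over a group of substitutes is standard in demand analysis (Berry, Gandhi, and Haile 2013). The iteration in section 3 is a form of facial reduction (Borwein and Wolkowicz 1981). The rank bound in corollary 2 goes back to Fan and Hoffman (1954).

## 2 Characterizing Quantile Independence of Potential Outcomes

### 2.1 A Class of Selection Rules

Let $X$ take the values $1,\dots,J$, each with positive probability, where $J\ge2$. Let $U=(U_1,\dots,U_d)$ be unobservables with continuous marginal distributions. We replace them by their ranks, so that each $U_j$ is uniform on $(0,1)$. Covariates can be conditioned on throughout.

A *selection rule* is a Borel map $p=(p_1,\dots,p_J)$ from $(0,1)^d$ to the probability simplex such that
$$\mathbb P(X=x\mid U)=p_x(U).$$
Shape restrictions on $p$ are imposed on the whole cube. A *model* is a distribution of $U$ together with a selection rule. It has *full support* if every nonempty open box in the cube has positive probability.

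**Definition 1.** For $\mathcal T\subseteq(0,1)$, $U_j$ is *$\mathcal T$-independent* of $X$ if $\mathbb P(U_j\le t\mid X=x)=t$ for all $t\in\mathcal T$ and all $x$.

With $\beta_t(u)=t-\mathbb 1(u\le t)$, this is the same as
$$\mathbb E[\beta_t(U_j)\,p(U)]=0\qquad\text{for all }t\in\mathcal T.\tag{1}$$

In the rest of this section $d=J$, and $U_x$ is the rank of the potential outcome $Y_x$.

**Definition 2.** A rule has *substitutes* if $p_x(u)$ is nonincreasing in $u_k$ for all $k\ne x$. It has *strict substitutes* if these functions are strictly decreasing.

Thus improving the outcome under one treatment draws agents away from the others. The classical Roy rule has substitutes. Its logit and probit versions have strict substitutes.

### 2.2 The Characterization Result

Write $\mathbf t=(t,\dots,t)$, and let
$$D_t=\Big\{\min_xU_x\le t<\max_xU_x\Big\}$$
be the event that some change of treatment moves an agent across the $t$-th quantile.

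**Theorem 1** (Average value and crossing characterization). *Let $\mathcal T\subseteq(0,1)$. Suppose that $p$ has strict substitutes, or that $J=2$ and $p$ has substitutes. For any copula of $U$, the following are equivalent.*

*(a) Every $U_x$ is $\mathcal T$-independent of $X$.*

*(b) $\mathbb P(U_x\le t\mid X=x)=t$ for all $x$ and all $t\in\mathcal T$.*

*(c) For all $t_1<t_2$ in $\mathcal T\cup\{0,1\}$,*
$$\mathbb E[p(U)\mid t_1<U_1\le t_2]=\mathbb E[p(U)],\tag{2}$$
*and, for each $t\in\mathcal T$,*
$$p(U)=p(\mathbf t)\quad\text{almost surely on }D_t.\tag{3}$$

*Under strict substitutes, (3) is equivalent to $\mathbb P(D_t)=0$.*

Proofs are collected in the appendix. Equation (2) is the average value constraint, imposed on only one outcome. Equation (3) is new. It says that agents who cross a restricted quantile are randomly assigned.

To recover theorem 1 of Masten and Poirier (2018), take $J=2$, $U_1=U_2$, and any scalar propensity score $\pi$. Set $p_2(u)=1$ if $u_2>u_1$, $p_2(u)=0$ if $u_2<u_1$, and $p_2(u)=\pi(u_1)$ on the diagonal. This rule has substitutes and (3) is vacuous, so the equivalence of (a) and (c) is their result.

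Condition (b) is what one uses to read a quantile of $Y_x$ off the observed outcomes of those with $X=x$. Under strict substitutes it restricts the joint distribution of potential outcomes. For example, suppose it holds on an interval $[a,b]$. Using $\mathbb P(D_t)=0$ for the rational $t$ in that interval, almost every agent with one rank in $(a,b)$ has the same rank under every treatment.

## 3 General Patterns of Monotonic Selection

We now let $d$ and $J$ be unrelated, and allow different quantiles for different unobservables.

### 3.1 Monotonicity Patterns

Changes in treatment probabilities lie in $V=\{v\in\mathbb R^J:\sum_xv_x=0\}$.

**Definition 3.** A *pattern* is a list $C=(C_1,\dots,C_d)$ of closed convex cones in $V$. A rule is *$C$-monotonic* if raising $u_k$, with the other coordinates fixed, always changes $p(u)$ by an element of $C_k$.

Substitutes correspond to $C_k=\{v\in V:v_x\le0\text{ for }x\ne k\}$. An ordered treatment is stochastically increasing in $u_k$ when $C_k=\{v\in V:\sum_{x\ge y}v_x\ge0\text{ for all }y\}$. The choice $C_k=V$ leaves the effect of $u_k$ unrestricted.

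We record the directions in which selection occurs by the *selection span*
$$\operatorname{sp}(p)=\operatorname{span}\{p(u)-p(\tilde u):u,\tilde u\in(0,1)^d\}.$$
It equals $\{0\}$ exactly when $p$ is constant.

Fix quantile levels $\tau\in(0,1)^d$, and let $\rho_t(a)=\max\{ta,(t-1)a\}$ be the check function.

**Definition 4.** Let $L$ be a subspace of $V$. A list $\phi=(\phi_1,\dots,\phi_d)$ of vectors in $\mathbb R^J$ is *dominant on $L$* if, for every $k$ and every $c\in C_k\cap L$,
$$\tau_k\,\phi_k'c\ \ge\sum_{j\ne k}\rho_{\tau_j}(-\phi_j'c)
\quad\text{and}\quad
(1-\tau_k)\,\phi_k'c\ \ge\sum_{j\ne k}\rho_{\tau_j}(\phi_j'c).\tag{4}$$
It is *nontrivial on $L$* if some $\phi_j$ is not orthogonal to $L$.

Adding the two inequalities gives ordinary diagonal dominance:
$$\phi_k'c\ge\sum_{j\ne k}|\phi_j'c|.\tag{5}$$
At the vector of medians $m=(\frac12,\dots,\frac12)$, conditions (4) and (5) coincide.

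Now start from $L=V$. As long as some $\phi$ is dominant and nontrivial on $L$, replace $L$ by
$$\{v\in L:\phi_j'v=0\text{ for all }j\}.$$
Each step lowers the dimension, so there are at most $J-1$ steps. For polyhedral cones, each can be carried out by linear programming. Call the final subspace $L(\tau)$.

### 3.2 The Selection That Survives

**Theorem 2** (Selection span characterization). *For every pattern $C$ and every $\tau\in(0,1)^d$, the subspace $L(\tau)$ does not depend on the choices made in its construction. Moreover:*

1. *In every full-support model in which $p$ is $C$-monotonic and each $U_j$ is $\{\tau_j\}$-independent of $X$, we have $\operatorname{sp}(p)\subseteq L(\tau)$.*
2. *Some such model has $\operatorname{sp}(p)=L(\tau)$.*
3. *For every $\delta\in(0,\frac12)$, there is a full-support model in which $p$ is $C$-monotonic, each $U_j$ is $[\delta,1-\delta]$-independent of $X$, and $\operatorname{sp}(p)=L(m)$.*

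*In parts 2 and 3, the cube can be partitioned into finitely many nondegenerate boxes, on each of which $p$ is constant and $U$ has a constant positive density.*

Hence quantile independence excludes all $C$-monotonic selection, for every full-support copula, if and only if $L(\tau)=\{0\}$. When $d=1$ the construction gives $L(\tau)=C_1\cap(-C_1)$. For stochastic monotonicity this is $\{0\}$, which is the non-monotonicity result of Masten and Poirier (2018) for binary and discrete treatments. In that case the quantile level plays no role. With several unobservables it does.

**Corollary 1.** *For every $\tau$, $L(m)\subseteq L(\tau)$. If $\mathcal T_1,\dots,\mathcal T_d$ are compact subsets of $(0,1)$ containing $\frac12$, then $L(m)$ is the largest selection span among full-support $C$-monotonic models in which each $U_j$ is $\mathcal T_j$-independent of $X$.*

So restricting every quantile from the first to the ninety-ninth percentile excludes exactly the same directions as restricting the medians. There is also a sharp limit on how many unobservables these restrictions can handle.

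**Corollary 2.** *Suppose $C_k\ne\{0\}$ for all $k$. If $d>2(J-1)$, then $L(m)\ne\{0\}$. For $d=2(J-1)$, some such pattern has $L(m)=\{0\}$.*

Part 3 of theorem 2 cannot be extended to $\delta=0$.

**Proposition 1.** *Let $J=3$ and $d=5$, and let the $C_k$ be rays on five distinct lines. Then $L(m)\ne\{0\}$. Yet if $p$ is $C$-monotonic and each $U_j$ is independent of $X$, then $U$ is independent of $X$.*

### 3.3 Binary and Continuous Treatments

For a binary treatment we can handle arbitrary sets of quantiles. Since (1) is continuous in $t$, we may take them to be closed in $(0,1)$. Replacing $U_j$ by $1-U_j$, and $\mathcal T_j$ by $1-\mathcal T_j$, reverses a direction of monotonicity. It is therefore enough to consider one orientation.

**Theorem 3.** *Let $J=2$ and $d\ge2$, and let $\mathcal T_1,\dots,\mathcal T_d$ be closed in $(0,1)$. Consider full-support models in which each $U_j$ is $\mathcal T_j$-independent of $X$, and $p_2$ is nonincreasing in $u_1$ and nondecreasing in the other coordinates.*

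1. *If $d=2$ and $\mathcal T_1\cap\mathcal T_2\ne\emptyset$, then $p$ is constant in every such model.*
2. *If $d=2$ and $\mathcal T_1\cap\mathcal T_2=\emptyset$, then in some such model $X$ is not independent of $U$.*
3. *If $d\ge3$, then in some such model $X$ is a nondegenerate deterministic function of $U$ and is independent of each $U_j$.*

*In parts 2 and 3, $U$ can be given a positive density.*

In the orientation where $p_2$ increases in both unobservables, the condition in part 1 is that two restricted levels sum to one. This yields a pattern for which only the medians work. Let $J=3$ and $d=2$. Let $p_1$ increase in both coordinates, and let $p_2$ decrease in $u_1$ and increase in $u_2$. Then $p_1$ is forced to be constant exactly when $\tau_1+\tau_2=1$, and $p_2$ exactly when $\tau_1=\tau_2$.

The classification carries over to real-valued treatments, with monotonicity imposed on $\mathbb P(X>x\mid U=u)$ for each $x$. For part 1, apply the theorem to each indicator $\mathbb 1(X>x)$. For continuously distributed examples in which $X$ depends on $U$, add independent uniform noise to the treatments in parts 2 and 3.

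## 4 Latent Selection Models

### 4.1 The Roy Model with Several Sectors

Suppose agents choose
$$X=\arg\max_x\ \{w_x(Y_x)+\varepsilon_x\},$$
where each $w_x$ is strictly increasing, $\varepsilon$ is independent of the potential outcomes, and ties are broken in a fixed order. The implied rule has substitutes. They are strict if $\varepsilon$ has a positive density on $\mathbb R^J$.

**Corollary 3.** *For the substitutes pattern, $L(\tau)=\{0\}$ if $\tau_1=\dots=\tau_J$, and $L(\tau)=V$ otherwise.*

Masten and Poirier (2018, section 4.2) explain how suitable copulas can reconcile the Roy model with quantile independence of one potential outcome. A quantile treatment effect calls for the assumption on both outcomes at the same level. By corollary 3, no full-support copula reconciles that assumption with a nonconstant Roy rule. The corollary also shows that, within the class of substitutes rules, this conclusion fails as soon as one level differs from the others.

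### 4.2 Instruments and Rank Similarity

Let $Z$ be an instrument. Instrumental variable quantile regression rests on the condition
$$\mathbb P(U_X\le t\mid Z)=t.\tag{6}$$

**Corollary 4.** *Suppose each $U_x$ is independent of $Z$, and the selection rule given $Z=z$ has strict substitutes for every $z$. Then $\mathbb P(U_X\le t\mid Z)\le t$ almost surely, and (6) holds almost surely if and only if $\mathbb P(D_t)=0$.*

Rank similarity makes the $U_x$ identically distributed given $(X,Z)$. It therefore gives $\mathbb P(U_X\le t\mid Z)=\mathbb P(U_1\le t\mid Z)=t$ for all $t$. For the selection rules in corollary 4, rank similarity is thus equivalent to rank invariance.

## 5 Conclusion

With one unobservable, any quantile restriction excludes monotonic selection. With several, the answer depends on the monotonicity pattern, the quantile levels, and the number of unobservables. In Roy-type models, a researcher who restricts all potential outcomes at one quantile is also restricting the agents whose ranks cross it.

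Two questions remain open. Theorem 2 describes the directions of selection, not its size. And for $J\ge3$, when the $\mathcal T_j$ are compact sets with several points that need not contain the median, we have only bounds. The span $L(m)$ is attainable, and every attainable span lies in $L(\tau)$ for each $\tau\in\prod_j\mathcal T_j$.

## A Proofs

### Proofs for section 2

**Lemma 1.** *Suppose $p$ has substitutes, and define*
$$\Delta_t(u)=\sum_{x:\,u_x>t}\big[p_x(u)-p_x(\mathbf t)\big].$$
*Then $\Delta_t\ge0$, $\Delta_t(U)=0$ outside $D_t$, and*
$$\mathbb E[\Delta_t(U)]=t-\mathbb P(U_X\le t).$$
*Under strict substitutes, $\Delta_t(U)>0$ on $D_t$.*

*Proof.* Fix $u$ and let $S=\{x:u_x>t\}$. Move from $\mathbf t$ to $u$ one coordinate at a time. Raising a coordinate in $S$ weakly lowers each $p_x$ with $x\notin S$, so it weakly raises $\sum_{x\in S}p_x$. Lowering a coordinate outside $S$ weakly raises each term of that sum. Hence $\Delta_t(u)\ge0$.

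If $S$ is empty or contains every treatment, $\Delta_t(u)=0$. Otherwise, under strict substitutes, each move of the first kind raises the sum strictly. Finally, the marginals are uniform, so
$$\mathbb E[\Delta_t(U)]=\sum_x\mathbb P(U_x>t,X=x)-(1-t)\sum_xp_x(\mathbf t)=\mathbb P(U_X>t)-(1-t).\qquad\square$$

*Proof of theorem 1.* Let $r_j(t)=\mathbb E[\beta_t(U_j)p(U)]\in\mathbb R^J$. Condition (a) says that every $r_j$ vanishes on $\mathcal T$. Condition (b) says that the $x$-th entry of $r_x$ does, for every $x$. Also $r_1(0)=r_1(1)=0$ and
$$r_1(t_2)-r_1(t_1)=(t_2-t_1)\big(\mathbb E[p(U)]-\mathbb E[p(U)\mid t_1<U_1\le t_2]\big).$$
So (2) says that $r_1$ vanishes on $\mathcal T$.

The variable $\beta_t(U_j)-\beta_t(U_1)$ has mean zero and vanishes outside $D_t$. Therefore (3) implies
$$r_j(t)-r_1(t)=p(\mathbf t)\,\mathbb E[\beta_t(U_j)-\beta_t(U_1)]=0\quad\text{for all }j.\tag{7}$$
Thus (c) implies (a), and (a) clearly implies (b).

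Assume (b) and take $t\in\mathcal T$. Then $\mathbb P(U_X\le t)=t$, so lemma 1 gives $\Delta_t(U)=0$ almost surely. Under strict substitutes this means $\mathbb P(D_t)=0$. If $J=2$, the sum defining $\Delta_t(U)$ has one term on $D_t$, so $p(U)=p(\mathbf t)$ there almost surely. Either way (3) holds. By (7) the vectors $r_j(t)$ coincide, and by (b) each entry of the common vector is zero. This gives (2).

For the last claim, (3) implies $\Delta_t(U)=0$ almost surely, which under strict substitutes forces $\mathbb P(D_t)=0$. The converse is immediate. $\square$

### Proofs for section 3

For $g\in\mathbb Z^d$, let $b_j(g)$ equal $\tau_j$, $0$, or $\tau_j-1$ according as $g_j$ is positive, zero, or negative. Then $\phi$ is dominant on $L$ if and only if
$$s_k\sum_jb_j(s)\,\phi_j'c\ge0\quad\text{for all }s\in\{-1,1\}^d,\text{ all }k,\text{ and all }c\in C_k\cap L.\tag{8}$$
Indeed, minimizing the left side over the $s_j$ with $j\ne k$ gives the first inequality in (4) when $s_k=1$, and the second when $s_k=-1$.

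*Proof of theorem 2.* We prove each part for any final subspace the construction can produce. Parts 1 and 2 then show that any two such subspaces contain each other.

**Part 1.** By induction along the construction, it suffices to prove the following. If $\operatorname{sp}(p)\subseteq L$ and $\phi$ is dominant on $L$, then the functions
$$F_j(u)=\phi_j'\big(p(u)-p(\tau)\big)$$
vanish identically.

For $s\in\{-1,1\}^d$, define
$$G_s(u)=\sum_jb_j(s)F_j(u),\qquad O_s=\{u\in(0,1)^d:s_j(u_j-\tau_j)\ge0\text{ for all }j\}.$$
Increments of $p$ in coordinate $k$ lie in $C_k\cap L$. By (8), $G_s$ is therefore nondecreasing in $s_ku_k$ for each $k$. Since $G_s(\tau)=0$, we have $G_s\ge0$ on $O_s$.

Let $s(U)$ be the sign vector of $U-\tau$, which almost surely has no zero entry. By (1) and $\mathbb E[\beta_{\tau_j}(U_j)]=0$,
$$\mathbb E[G_{s(U)}(U)]=\sum_j\mathbb E[\beta_{\tau_j}(U_j)F_j(U)]=0.$$
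So $G_{s(U)}(U)=0$ almost surely. If $G_s(u)>0$ at some $u\in O_s$, then $G_s>0$ on the nonempty open box $\{\tilde u:s_j(\tilde u_j-u_j)>0\text{ for all }j\}$, where the sign vector is $s$. This contradicts full support. Hence
$$G_s=0\text{ on }O_s\quad\text{for every }s.\tag{9}$$

We now show that $F_1(u)=\dots=F_d(u)=0$, by induction on the number of coordinates in which $u$ differs from $\tau$. The claim holds at $u=\tau$. Take $u\in O_s$ and an index $j$.

- If $u_j=\tau_j$, then $u$ also lies in the orthant obtained by flipping $s_j$. Subtracting the two instances of (9) gives $F_j(u)=0$.
- If $u_j\ne\tau_j$, let $u^j$ be $u$ with its $j$-th coordinate reset to $\tau_j$. By induction $F_j(u^j)=0$. Thus $s_jF_j(u)=\phi_j'c$ with $c=s_j(p(u)-p(u^j))\in C_j\cap L$. This is nonnegative by (5).

Since $b_j(s)$ has the sign of $s_j$, every term of $G_s(u)$ is nonnegative. By (9), every term is zero.

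**Parts 2 and 3.** We use one construction for both, with $\tau=m$ in part 3. Let $L$ be the final subspace. If $L=\{0\}$, take $U$ uniform on the cube and $p$ constant. Assume from now on that $L\ne\{0\}$.

*Step 1: a spanning family.* Consider the vectors
$$w(s,k,c)=\big(b_j(s)\,s_k\,c\big)_{j=1}^d\in L^d,\qquad s\in\{-1,1\}^d,\quad 1\le k\le d,\quad c\in C_k\cap L.$$
The construction stopped at $L$. So, by (8), no nonzero $\phi\in L^d$ has a nonnegative inner product with all of them. By the separating hyperplane theorem, the convex cone they generate is $L^d$.

Express a basis of $L^d$ and its negatives in terms of these vectors. This selects finitely many of them,
$$w_n=w(s^n,k_n,c_n),\qquad n=2,\dots,M,$$
whose nonnegative combinations fill $L^d$. That property is equivalent to
$$\min_{\phi\in L^d,\ \|\phi\|=1}\ \max_n\ \langle\phi,w_n\rangle>0,$$
so it survives small perturbations of the $w_n$ within $L^d$.

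*Step 2: a monotonic function on a grid.* Let $\Gamma=\{\pm1,\dots,\pm M\}$ in part 2, and add the label $0$ in part 3. For $R>1$, $i\in\Gamma$, and $g\in\Gamma^d$, define
$$H_k(i)=\operatorname{sgn}(i)\sum_{\substack{2\le n\le|i|\\k_n=k}}R^nc_n,\qquad h(g)=\sum_kH_k(g_k),\qquad\omega(g)=\big(b_j(g)h(g)\big)_{j=1}^d.$$
Raising $g_k$ changes $h$ by an element of $C_k\cap L$. The function $h$ is odd and takes values in $L$. It vanishes at the *central* points, those with $|g_j|\le1$ for all $j$.

Let $g^n$ be $s^n$ with its $k_n$-th coordinate multiplied by $n$. Then $R^{-n}\omega(g^n)\to w_n$ as $R\to\infty$. Fix $R$ so large that the nonnegative combinations of the $\omega(g^n)$ fill $L^d$. In particular, the values of $h$ span $L$.

*Step 3: a distribution on the grid.* The vector $-\sum_{g\in\Gamma^d}\omega(g)$ is a nonnegative combination of the $\omega(g^n)$. After normalizing, we obtain a strictly positive probability mass function $\nu$ on $\Gamma^d$ with $\sum_g\nu(g)\omega(g)=0$. In part 3 we have $\omega(-g)=\omega(g)$, so we may also take $\nu$ symmetric under $g\mapsto-g$.

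Let $\mu=\epsilon\nu+(1-\epsilon)\lambda$, where $\lambda$ is a product distribution on the central points. For small $\epsilon>0$, the marginals of $\lambda$ can be chosen as follows.

- In part 2, $\mu(g_j<0)=\tau_j$ for all $j$.
- In part 3, $\lambda$ is symmetric and $\mu(g_j<0)=\mu(g_j>0)=\delta$ for all $j$.

Let $N$ have distribution $\mu$. Since $h$ vanishes at central points,
$$\mathbb E[b_j(N)h(N)]=0\quad\text{for all }j.\tag{10}$$

*Step 4: the model.* Divide the $j$-th axis into consecutive intervals of lengths $\mathbb P(N_j=i)$, in increasing order of $i\in\Gamma$. Given $N$, draw $U$ uniformly from the corresponding box. Then $U$ has uniform marginals and a positive density. On the box with label $g$, set
$$p=(1/J,\dots,1/J)+\eta\,h(g),$$
with $\eta>0$ small enough that all entries are positive. This rule is $C$-monotonic and $\operatorname{sp}(p)=L$.

In part 2, $\beta_{\tau_j}(U_j)=b_j(N)$ almost surely, and this variable has mean zero. So (10) gives (1).

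In part 3, symmetry and oddness give
$$\mathbb E[h(N)\mathbb 1(N_j=0)]=0,\qquad\mathbb E[h(N)\mathbb 1(N_j>0)]=-\mathbb E[h(N)\mathbb 1(N_j<0)].$$
By (10) the last two expectations are also equal. So all three vanish, and $\mathbb E[h(N)]=0$. For $t\in[\delta,1-\delta]$,
$$\mathbb E[h(N)\mathbb 1(U_j\le t)]=\mathbb E[h(N)\mathbb 1(N_j<0)]+\frac{t-\delta}{1-2\delta}\,\mathbb E[h(N)\mathbb 1(N_j=0)]=0.$$
This gives (1). $\square$

*Proof of corollary 1.* Choose $\delta$ so that $[\delta,1-\delta]$ contains every $\tau_j$. Applying part 1 of theorem 2 to the model of part 3 gives $L(m)\subseteq L(\tau)$. For the second claim, choose $\delta$ so that the interval contains every $\mathcal T_j$. Part 1 at the medians gives the upper bound $L(m)$, and part 3 attains it. $\square$

*Proof of corollary 2.* Suppose the construction at $m$ produces $V=L_0\supset\dots\supset L_n=\{0\}$. The sets
$$K_i=\{k:C_k\cap L_i\ne\{0\},\ C_k\cap L_{i+1}=\{0\}\},\qquad0\le i<n,$$
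partition $\{1,\dots,d\}$.

Fix $i$ with $K_i\neq\emptyset$, and let $\phi$ be the dominant list used on $L_i$. For each $k\in K_i$, pick a nonzero $c_k\in C_k\cap L_i$. Since $c_k\notin L_{i+1}$, some $\phi_j'c_k$ is nonzero. By (5), $\phi_k'c_k>0$. Rescale $c_k$ so that $\phi_k'c_k=1$.

The matrix $B=(\phi_j'c_k)_{j,k\in K_i}$ has trace $|K_i|$. By (5) its absolute column sums are at most 2, so its eigenvalues have modulus at most 2. At least $|K_i|/2$ of them, counted with multiplicity, are therefore nonzero. The map $v\mapsto(\phi_j'v)_{j=1}^d$ on $L_i$ has kernel $L_{i+1}$. Hence
$$|K_i|/2\le\operatorname{rank}B\le\dim L_i-\dim L_{i+1}.$$
Summing over $i$ gives $d\le2(J-1)$.

For sharpness, let $e_1,\dots,e_J$ be the standard basis. For $i<J$, let $C_{2i-1}=C_{2i}$ be the ray through $e_i-e_J$, and put $\phi_{2i-1}=\phi_{2i}=e_i$. Then (5) holds on $V$, and one step reaches $\{0\}$. $\square$

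*Proof of proposition 1.* Corollary 2 gives $L(m)\ne\{0\}$. Let $p$ be $C$-monotonic. A mixed second difference of $p$ in coordinates $k\ne l$ lies in $\operatorname{span}C_k\cap\operatorname{span}C_l=\{0\}$. Hence $p(u)=\sum_kf_k(u_k)$ for bounded Borel functions $f_k$. If $U_k$ is independent of $X$, then
$$\mathbb E\big[(p(U)-\mathbb E[p(U)])'f_k(U_k)\big]=0.$$
Summing over $k$ shows that $p(U)$ is almost surely constant. $\square$

*Proof of theorem 3.*

**Part 1.** Let $t\in\mathcal T_1\cap\mathcal T_2$. The cones $C_1$ and $C_2$ are the rays through $e_1-e_2$ and $e_2-e_1$. At $\tau=(t,t)$, the list $\phi=(e_1,e_2)$ satisfies (4) with equality. So $L(\tau)=\{0\}$, and theorem 2 applies.

**Part 2.** Within any compact subinterval of $(0,1)$, the two sets are a positive distance apart. We can therefore choose strictly increasing points $(t_i)_{i\in\mathbb Z}$, with limits 0 and 1, such that no interval $[t_{i-1},t_{i+1}]$ meets both. Put $\chi_i=-1$ if that interval meets $\mathcal T_1$, and $\chi_i=1$ otherwise.

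Let $I_i=(t_{i-1},t_i]$, with length $\ell_i$. For $a<b$, define
$$\mu(a,b)=\mu(b,a)=\frac{2^{-|a|-|b|}}{100}\min_{a\le r\le b}\ell_r.$$
Then define
$$\mu(i,i)=\ell_i-\sum_{b\ne i}\mu(i,b),\qquad A_i=\frac12\sum_{a\le i<b}\mu(a,b).$$
Since $\sum_a2^{-|a|}=3$, we have $\mu(i,i)\ge0.97\,\ell_i$ and $A_i\le0.045\min\{\ell_i,\ell_{i+1}\}$. In particular, $A_i\to0$ as $|i|\to\infty$.

Spread mass $\mu(a,b)$ uniformly over $I_a\times I_b$. This gives uniform marginals and a positive density. On $I_a\times I_b$, set $p_2=1$ if $b>a$ and $p_2=0$ if $b<a$. On $I_i\times I_i$, set
$$p_2=\frac12+\frac{\chi_iA_i-\chi_{i-1}A_{i-1}}{\mu(i,i)}\in(0,1).$$
This rule has the required monotonicity and is not almost surely constant.

Let $\Psi_j(t)=\mathbb E[\mathbb 1(U_j\le t)(p_2(U)-\frac12)]$. At $t=t_i$, the diagonal cells telescope to $\chi_iA_i$. The off-diagonal cells with $a,b\le i$ cancel in pairs. The remaining cells contribute $A_i$ when $j=1$ and $-A_i$ when $j=2$. Hence
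$$\Psi_1(t_i)=(\chi_i+1)A_i,\qquad\Psi_2(t_i)=(\chi_i-1)A_i.$$
Letting $i\to\infty$ gives $\mathbb P(X=2)=\frac12$.

If $I_i$ meets $\mathcal T_1$, then $\chi_{i-1}=\chi_i=-1$. Since $\Psi_1$ is affine on $[t_{i-1},t_i]$, it vanishes there. Likewise, if $I_i$ meets $\mathcal T_2$, then $\chi_{i-1}=\chi_i=1$ and $\Psi_2$ vanishes there. So each $U_j$ is $\mathcal T_j$-independent of $X$.

**Part 3.** It suffices to treat $d=3$ with $p_2$ nondecreasing in every coordinate. We can then reflect $U_1$ and append independent coordinates that do not affect $p$.

In the grid $\{0,1,2,3\}^3$, consider the ten points
$$\mathcal A=\{031,\ 103,\ 130,\ 301,\ 310,\ 202,\ 220,\ 112,\ 211,\ 023\}.$$
The first nine have coordinate sum 4. The only points with sum 4 below $023$ are $013$ and $022$. Thus no two points of $\mathcal A$ are ordered coordinatewise.

We claim that an additive function $\alpha_i+\gamma_j+\kappa_k$ of $(i,j,k)$ that vanishes on $\mathcal A$ is zero. Normalize $\gamma_0=\kappa_0=0$ and write $z=\gamma_1$.

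- The points $310$ and $301$ give $\alpha_3=-z$ and $\kappa_1=z$.
- The point $211$ gives $\alpha_2=-2z$. Then $220$ and $202$ give $\gamma_2=\kappa_2=2z$.
- The point $112$ gives $\alpha_1=-3z$. Then $130$ and $103$ give $\gamma_3=\kappa_3=3z$.
- The point $031$ gives $\alpha_0=-4z$. Finally, $023$ gives $-4z+2z+3z=0$, so $z=0$.

Additive functions on the grid form a space of dimension ten. For each $a\in\mathcal A$, there is therefore a unique additive $\lambda_a$ equal to 1 at $a$ and to 0 on the rest of $\mathcal A$. These ten functions form a basis.

For $g\notin\mathcal A$, choose $\sigma(g)>0$ if $g$ lies above some point of $\mathcal A$, and $\sigma(g)<0$ otherwise. For $a\in\mathcal A$, put
$$\sigma(a)=-\sum_{g\notin\mathcal A}\sigma(g)\lambda_a(g).$$
The indicator of a single point is not additive, so no $\lambda_a$ vanishes everywhere outside $\mathcal A$. A generic choice thus makes every $\sigma(a)$ nonzero. By construction, $\sum_g\sigma(g)f(g)=0$ for each $f=\lambda_a$, and hence for every additive $f$.

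Draw a grid point $N$ with probabilities proportional to $|\sigma|$. Let $X=2$ if $\sigma(N)>0$, and $X=1$ otherwise. If $\sigma(g)>0$, then $g\ge a$ for some $a\in\mathcal A$. Any other point above $g$ then lies above $a$ and outside $\mathcal A$, so $\sigma$ is positive there too. Hence $X$ is nondecreasing in $N$.

Taking $f(g)=\mathbb 1(g_j=i)$ gives $\mathbb P(X=2\mid N_j=i)=\frac12$ for all $i$ and $j$. Generate $U$ from $N$ as in step 4 of the proof of theorem 2. Then $U$ has a positive density, $X$ is a nondecreasing function of $U$, and $X$ is independent of each $U_j$. $\square$

### Proofs for section 4

*Proof of corollary 3.* Suppose every level equals $t$, and take $\phi_j=e_j$. For $c\in C_k$ we have $c_j\le0$ for $j\ne k$, and $c_k=\sum_{j\ne k}|c_j|$. Also $\rho_t(-c_j)=t|c_j|$ and $\rho_t(c_j)=(1-t)|c_j|$ for $j\neq k$. So (4) holds on $V$, and $L(\tau)=\{0\}$.

Conversely, let $\phi$ be dominant and nontrivial on $V$. For $k\ne l$, put $c=e_k-e_l$, so that $c\in C_k$ and $-c\in C_l$. Adding the two corresponding instances of (5) shows that $\phi_j'c=0$ for $j\notin\{k,l\}$. The two inequalities then give $\phi_k'c=-\phi_l'c\ge0$.

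By the first conclusion, each $\phi_j$ equals $\alpha_je_j$ plus a constant vector. By the second, the $\alpha_j$ share a common value $\alpha\ge0$. Nontriviality gives $\alpha>0$. The first inequality in (4) now reads $\tau_k\alpha\ge\tau_l\alpha$. Since $k$ and $l$ were arbitrary, all levels are equal. When they are not, the construction therefore stops at $V$. $\square$

*Proof of corollary 4.* For almost every $z$, each $U_x$ is uniform given $Z=z$. Lemma 1, applied conditionally, gives $\mathbb P(U_X\le t\mid Z=z)\le t$, with equality exactly when $\mathbb P(D_t\mid Z=z)=0$. Integrating over $z$ completes the proof. $\square$
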